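# Sharp Guarantees for Separating Background from Condition-Specific Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural recordings contain changes shared by all experimental conditions and changes specific to one of them. Blythe, Meinecke, von Bünau and Müller proposed to isolate the shared changes by pooling $K$ conditions. In dimension $D$, they bounded the remaining condition-specific non-stationarity by $\mathcal O(K^{-1}+D^{-1/2}+\delta^{-1/2}D^{-1/4})$ with probability $1-\delta$. We determine the worst-case size of this quantity up to absolute constants, in all parameters, including for projections fitted to the data. For a fixed projection of bounded rank, its order is $1/D+\log(1/\delta)/(KD)$. We then find the minimax rate for recovering the background subspace from pooled covariances. Recovery is possible at fixed $D$ as $K$ grows. At fixed $K$ and growing $D$, it is possible exactly when $K$ exceeds the ratio of condition-specific to background strength.

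## 1 Introduction

A multivariate recording usually changes for several reasons at once. Consider a person operating a brain-computer interface. Fatigue affects every imagined movement, while practice may alter just one of them. To study the effect of practice, one would like to project out the effect of fatigue first.

Stationary Subspace Analysis (SSA) [18] finds directions in which a distribution stays constant. Blythe et al. [3] apply it to epochs containing all conditions in equal proportions. Their Proposition 2.1 justifies this. For uniformly random condition-specific subspaces of fixed dimension, it bounds the non-stationarity they leave in a projection by

$$\mathcal O(1/K)+\mathcal O(D^{-1/2})+\mathcal O(\delta^{-1/2}D^{-1/4}) \tag{1}$$

with probability $1-\delta$. This leaves three questions open. What is the true rate? What happens when the projection has high rank or is fitted to the data? How accurately can the background subspace itself be found?

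We know of no later improvement of (1). Other work on SSA treats identifiability [11], dimension tests [14] and eigenvector methods [8, 10] for a single system. Minimax rates for shared subspaces are known under independent Wigner noise [1], and for two separately observed views with individual components [13]. Here the individual components are already summed, and they may vary in step with the background. Frame bounds for random subspaces [4] concern such sums with equal weights, in spectral norm.

This paper answers the three questions. Section 2 gives the model, an estimator and the results. Section 3 draws consequences for the number of conditions in an experiment. The proofs are in the appendices.

## 2 Model and Parameter Estimation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

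### 2.1 Generative Model

There are $N\ge2$ epochs. In epoch $i$, the background system has covariance $R_{i,0}$ and the system of condition $k$ has covariance $R_{i,k}$. The pooled covariance is

$$\Sigma_i=R_{i,0}+\frac1K\sum_{k=1}^K R_{i,k}.$$

Let $A\in\mathbb R^{D\times q}$ and $B_k\in\mathbb R^{D\times m}$ be orthonormal bases of the non-stationary subspaces. The dimension $m$, called $d_n$ in [3], may be any number from $1$ to $D$. The deviations of $R_{i,0}$ and $R_{i,k}$ from their averages over epochs are $A\Lambda_iA^\top$ and $B_k\Delta_{i,k}B_k^\top$. The matrices $\Lambda_i$ and $\Delta_{i,k}$ are symmetric and sum to zero over $i$. Thus

$$\Sigma_i-\frac1N\sum_j\Sigma_j=A\Lambda_iA^\top+E_i,\qquad E_i=\frac1K\sum_kB_k\Delta_{i,k}B_k^\top .$$

This is the form used in the proof in [3]. Appendix B.4 also allows changing cross-covariances between stationary and non-stationary sources.

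As in [3], we assume $\|\Delta_{i,k}\|_F\le\Gamma$, with $\Gamma>0$. Unless stated otherwise, the $B_k$ are independent and Haar distributed. For $P\in\mathbb R^{D\times r}$ with orthonormal columns, the quantity bounded in (1) is

$$\mathcal S(P)=\frac1N\sum_{i=1}^N\|P^\top E_iP\|_F .$$

Two parameters record what may depend on the $B_k$.

* **The projection.** $P$ may be any random matrix whose orthonormal columns lie in a fixed subspace $L$ of dimension $n$, where $r\le n\le D$. The case $n=r$ is a fixed projection. The case $n=D$ allows arbitrary dependence on the data.
* **The changes.** We set $\alpha=0$ if the $\Delta_{i,k}$ are deterministic, and $\alpha=1$ if they may depend arbitrarily on $B_1,\dots,B_K$.

### 2.2 Parameter Estimation

Removing the background amounts to estimating $\Pi=AA^\top$. Given $q$ and symmetric estimates $\hat\Sigma_i$, we proceed as follows.

1. Set $\hat H_i=\hat\Sigma_i-\frac1N\sum_j\hat\Sigma_j$.
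2. Let $\hat\gamma_i$ be the $\lceil D/2\rceil$-th largest eigenvalue of $\hat H_i$.
3. Let $\hat\Pi$ project onto $q$ leading eigenvectors of $\sum_i(\hat H_i-\hat\gamma_iI)^2$.

Diagonalising a sum of squares is a standard device [1, 8, 10]. Step 2 removes the part of $E_i$ that pooling does not average out.

### 2.3 Theoretical Results

The first result replaces (1) by matching upper and lower bounds. For $t\ge0$, define

$$\rho(t)=\min\left\{1,\ \frac{\sqrt{rm}+\alpha m}{D}+\frac{n\sqrt{r\wedge K}+t}{KD}\right\}.$$

**Proposition 2.1.** *Fix any $K,D,N,m,r,n,\alpha$ as above.*

*(a) For $0<\delta\le1/2$, let $Q(\delta)$ be the infimum of the numbers $x$ such that $\Pr(\mathcal S(P)>x)\le\delta$ for all admissible $P$ and $\Delta_{i,k}$. Then*

$$Q(\delta)\asymp\Gamma\,\rho\big(\log(1/\delta)\big).$$

*(b) Allow $(B_1,\dots,B_K)$ to have any joint law whose Kullback–Leibler divergence from the product Haar measure is at most $h$. The supremum of $\mathbb E\,\mathcal S(P)$ over these laws and all admissible $P$ and $\Delta_{i,k}$ is $\asymp\Gamma\rho(h)$.*

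*Proof.* See Appendix B. ∎

For bounded $m$ and $t=\log(1/\delta)\le KD$, part (a) gives these orders.

| Projection | Order of $Q(\delta)/\Gamma$ |
|---|---|
| fixed, bounded rank | $1/D+t/(KD)$ |
| data-dependent, bounded rank | $1/K+1/D+t/(KD)$ |
| rank at least $D/2$ | $1/\sqrt K+1/\sqrt D+t/(KD)$ |

For bounded rank, the rate $D^{-1/4}$ in (1) becomes $D^{-1}$, and the dependence on $\delta$ becomes logarithmic. The term $1/K$ is the cost of fitting the projection to the data.

The last row shows that (1) needs a restriction on the rank. For $P=I$ and $D\to\infty$, the order is $K^{-1/2}$ rather than $K^{-1}$. This row is the relevant one when only a few directions are removed.

Part (b) drops both independence and uniformity. When $\rho(0)\to0$, worst-case convergence survives exactly when $h=o(KD)$.

The term $\sqrt{rm}/D$ does not decrease with $K$, so $\mathcal S$ need not vanish at fixed $D$. The next result shows that this term comes from a multiple of the identity. Put

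$$\eta=\frac{\Gamma}{\sqrt{KD}}.$$

**Proposition 2.2.** *Let $\alpha=0$, $\gamma_i=\operatorname{tr}(E_i)/D$ and $Z_i=E_i-\gamma_iI$. Then*

$$\mathbb E\|Z_i\|_F^2\le\frac{\Gamma^2}{K},\qquad \mathbb E\Big(\|Z_i\|-\frac\Gamma K\Big)_+^2\le C\eta^2 .$$

*Proof.* See Appendix C. ∎

Neither bound involves $m$. The second is a finite-dimensional counterpart of Voiculescu's norm inequality for free sums [17]; for the corresponding large-dimension limits, see [7]. Its coefficient $1$ in front of $\Gamma/K$ lets us locate the recovery threshold exactly.

For $\lambda>0$, let $\mathcal M$ be the class of models with deterministic $A,\Lambda_i,\Delta_{i,k}$ that satisfy

$$\frac1N\sum_i\Lambda_i^2\succeq\lambda^2I_q .$$

This measure of strength is also used in [1]. Put $\beta=(\lambda-\Gamma/K)_+$, with the convention $1/0=\infty$.

**Proposition 2.3.** *Let $D\ge4q$.*

*(a) Put $\varepsilon^2=\frac1N\sum_i\mathbb E\|\hat\Sigma_i-\Sigma_i\|^2$. For every model in $\mathcal M$, the estimator of Section 2.2 satisfies*

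$$\mathbb E\|\hat\Pi-\Pi\|_F^2\le Cq\min\Big\{1,\frac{\eta^2+\varepsilon^2}{\beta^2}\Big\}.$$

*(b) If $N$ is even, every estimator $\tilde\Pi$ based on the exact matrices $\Sigma_1,\dots,\Sigma_N$ satisfies*

$$\sup_{\mathcal M}\mathbb E\|\tilde\Pi-\Pi\|_F^2\ge c\min\Big\{q\wedge K,\frac{q\eta^2}{\beta^2}\Big\}.$$

*Proof.* See Appendix D. ∎

In particular, for exact covariances, even $N$ and $K\ge q$, the minimax risk is

$$\asymp\ q\min\Big\{1,\ \frac{K}{D\,(K\lambda/\Gamma-1)_+^2}\Big\}. \tag{2}$$

For $K<q$, the same holds up to a factor depending only on $q$. The estimator attains this rate without knowing $K$, $m$, $\lambda$ or $\Gamma$.

## 3 Application to the Number of Conditions

Fix $q$, $\lambda$ and $\Gamma$ in the setting of (2).

At fixed $D$, the risk is of order $1/K$ as $K\to\infty$. The guarantee in [3] required both $K$ and $D$ to grow.

At fixed $K$, the risk tends to zero as $D\to\infty$ if and only if

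$$K>\Gamma/\lambda .$$

At or below this threshold, no number of sensors makes recovery from pooled covariances uniformly consistent.

For two conditions, the requirement is $\lambda>\Gamma/2$. This agrees qualitatively with the simulations in [3], where two conditions sufficed for a strong background and more were needed for a weak one.

## 4 Concluding Discussion

We have determined how much condition-specific non-stationarity survives pooling, and how accurately pooled covariances identify the background subspace.

Proposition 2.1 covers every fitted projection, including an orthonormal basis of the filters returned by SSA. Proposition 2.3(a) concerns the estimator of Section 2.2, and we make no such claim for the log-determinant objective of [3]. Nor do we claim that the dependence on the sampling error $\varepsilon$ is optimal. The lower bound is a limit of pooling: it does not apply to methods that also use the covariances of the individual conditions.

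# Appendices

## A Standard Tools

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Gaussian matrices have independent standard normal entries.

**(T1) Comparison** [15, Theorem 5 and Lemma 8]. Let $B$ be a Haar and $G$ a Gaussian $D\times m$ matrix. There is $\kappa=\kappa(m,D)\ge\frac23\sqrt D$ such that $\mathbb E\phi(B)\le\mathbb E\phi(G/\kappa)$ for every convex $\phi$. Applied one block at a time, this extends to $K$ independent blocks.

**(T2) Concentration** [5]. If $f$ is 1-Lipschitz for the Frobenius norm, then $\operatorname{Var}f(G)\le1$ and $\mathbb Ee^{u(f(G)-\mathbb Ef(G))}\le e^{u^2/2}$. Hence $\Pr(f(G)>\mathbb Ef(G)+\sqrt{2t})\le e^{-t}$.

If $f$ is also a seminorm, apply (T1) to $e^{u\kappa f}$ with $u>0$. For $B=[B_1,\dots,B_K]$, this gives

$$\Pr\big(\kappa f(B)>\mathbb Ef(G)+\sqrt{2t}\big)\le e^{-t}. \tag{3}$$

**(T3) Chevet–Gordon inequality** [9]. For fixed $U,V$, put $w=\|U\|_F\|V\|+\|U\|\|V\|_F$. Then $\mathbb E\|UGV\|\le w$. By (T2), $\|UGV\|_{L^2}\le\frac{\sqrt5}2w$. By (T1), a Haar orthogonal $D\times D$ matrix $O$ therefore satisfies

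$$\|UOV\|_{L^2}\le2w/\sqrt D. \tag{4}$$

**(T4) Small balls.** Let $b$ be a uniform unit vector in $\mathbb R^D$ and $U$ a fixed orthogonal projector of rank $\ell\ge1$. For an absolute $c_0>0$,

$$\Pr(\|Ub\|^2\ge c_0\ell/D)\ge7/8.$$

To see this, write $b=g/\|g\|$ with $g$ Gaussian. Then use $\Pr(\|g\|^2>16D)\le1/16$ and $\Pr(\chi^2_\ell\le x\ell)\le(ex)^{\ell/2}$.

We also use a consequence of Markov's inequality. If finitely many events each have probability at least $7/8$, then with probability at least $3/4$, at least half of them occur.

## B Proof of Proposition 2.1

We bound $\mathcal S$ by the square of a seminorm of $B$, estimate that seminorm for Gaussian matrices, and then give an example for each term of $\rho$.

### B.1 Reduction to a Gaussian expectation

Call $\Theta=(\Theta_1,\dots,\Theta_K)$ *feasible* if each $\Theta_k$ is a positive semidefinite $m\times m$ matrix with $\|\Theta_k\|_F\le1$. For $G=[G_1,\dots,G_K]$, put

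$$f_\Theta(G)=\sup_P\Big\|\sum_kP^\top G_k\Theta_kG_k^\top P\Big\|_F^{1/2},$$

where $P$ ranges over orthonormal $r$-frames in $L$. The expression under the supremum is the Schatten 4-norm of $P^\top[G_1\Theta_1^{1/2},\dots,G_K\Theta_K^{1/2}]$. Hence $f_\Theta$ is a seminorm bounded by $\|G\|_F$.

Let $\Theta^{(i)}_k=(\Delta_{i,k}^2)^{1/2}/\Gamma$, and define

$$f=\Big(\frac1N\sum_if_{\Theta^{(i)}}^2\Big)^{1/2}\quad(\alpha=0),\qquad f=\sup_{\Theta\text{ feasible}}f_\Theta\quad(\alpha=1).$$

In both cases $f$ is a deterministic 1-Lipschitz seminorm.

For $X,Y\succeq0$ we have $\|X-Y\|_F\le\|X+Y\|_F$. Splitting each $\Delta_{i,k}$ into positive and negative parts therefore gives $\mathcal S(P)\le\Gamma f(B)^2/K$. With $\xi=\frac12(\kappa f(B)-\mathbb Ef(G))_+^2$, we obtain the pointwise bound

$$\mathcal S(P)\le\frac{9\Gamma}{KD}\big(\mathbb Ef(G)^2+\xi\big). \tag{5}$$

Under Haar measure, (3) gives $\Pr(\xi>t)\le e^{-t}$, and so $\mathbb Ee^{\xi/2}\le2$. Under a law $\nu$ with divergence at most $h$, the entropy inequality $\mathbb E_\nu X\le h+\log\mathbb Ee^X$ [5] gives $\mathbb E_\nu\xi\le2(h+\log2)$.

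Trivially $\mathcal S\le\Gamma$. Both upper bounds thus follow from (5) and the estimate

$$\mathbb Ef(G)^2\le C\big(K\sqrt{rm}+\alpha Km+n\sqrt{r\wedge K}\big). \tag{6}$$

### B.2 Proof of (6)

Using coordinates in $L$, we may take the $G_k$ to be Gaussian $n\times m$ matrices. Put $W=\sum_kG_k\Theta_kG_k^\top$. Let $\theta_1\ge\theta_2\ge\cdots$ list the eigenvalues of all the $\Theta_k$, padded with zeros. Then

$$\theta_1\le1,\qquad\sum_j\theta_j^2\le K,\qquad\tau:=\sum_j\theta_j\le K\sqrt m .$$

**The case $\alpha=0$.** It suffices to treat one fixed $\Theta$.

If $r\le K$, use $\|P^\top WP\|_F\le\sqrt r\|W\|$ together with $\mathbb E\|W\|\le\frac52(n+\tau)$, which follows from (T3).

If $r>K$, use $\|P^\top WP\|_F\le\tau\sqrt r+\|W-\tau I\|_F$. Here $W$ is distributed as $\sum_j\theta_jg_jg_j^\top$ with independent Gaussian vectors $g_j$, so

$$\mathbb E\|W-\tau I\|_F^2=n(n+1)\sum_j\theta_j^2\le2n^2K.$$

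Both cases give (6).

**The case $\alpha=1$.** We first prove a uniform bound for projectors and then integrate it.

*Step 1: a net bound.* Fix integers $a,s_1,\dots,s_K\ge0$ and put $s=\sum_ks_k$. For $X\in\mathbb R^{n\times a}$ and $Y_k\in\mathbb R^{m\times s_k}$ with $\|X\|\le1$ and $\max_k\|Y_k\|\le1$, let

$$\Phi(X,Y)=\Big(\sum_k\|X^\top G_kY_k\|_F^2\Big)^{1/2}.$$

This is 1-Lipschitz in $G$, with mean at most $\sqrt{as}$. The two unit balls have $1/4$-nets of sizes at most $9^{na}$ and $9^{ms}$. Since $\Phi$ is the norm of a bilinear map, its supremum is at most twice its maximum on the nets.

Apply (T2) at level

$$u=t+(na+ms)\log9+(a+s+K+1)\log2 .$$

The weights $2^{-(a+s+K+1)}$ sum to one over all choices of the integers. So with probability at least $1-e^{-t}$, we have $\sup\Phi^2\le8as+16u$ for all these choices at once.

Consequently there is a random variable $\xi'\ge0$ with $\mathbb E\xi'\le1$ such that, for all orthogonal projectors $U,V_k$ of any ranks $a,s_k$,

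$$\sum_k\|UG_kV_k\|_F^2\le C(as+na+ms+K+\xi').$$

*Step 2: reducing the ranks.* Replace $V_k$ by the projector onto the row space of $UG_kV_k$. Its rank is at most $a\wedge s_k$. Then replace $U$ by the projector onto the joint column space of the matrices $UG_kV_k$. Its rank is at most $a\wedge s$. Neither replacement changes any $UG_kV_k$. Hence

$$\sum_k\|UG_kV_k\|_F^2\le C\Big(as+n(a\wedge s)+m\sum_k(a\wedge s_k)+K+\xi'\Big). \tag{7}$$

*Step 3: integration.* For each $P$, we have $\|P^\top WP\|_F=\operatorname{tr}(MW)$ for some $M\succeq0$ of rank at most $r$ with $\|M\|_F\le1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$.

Let $U_x$ project onto the eigenvectors of $M$ with eigenvalue above $x$. Define $V_{k,y}$ likewise for $\Theta_k$. Call their ranks $a(x)$ and $s_k(y)$, and put $s(y)=\sum_ks_k(y)$. Then

$$\operatorname{tr}(MW)=\int_0^1\!\!\int_0^1\sum_k\|U_xG_kV_{k,y}\|_F^2\,dx\,dy .$$

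We integrate (7) term by term. First,

$$\iint a(x)s(y)=\tau\operatorname{tr}M\le K\sqrt{rm}.$$

Second, the identity $a\wedge s=\sum_{j\ge1}\mathbf 1\{a\ge j\}\mathbf 1\{s\ge j\}$ and Cauchy–Schwarz give

$$\iint a(x)\wedge s(y)=\sum_{j\le r}\mu_j\theta_j\le\sqrt{r\wedge K}.$$

In the same way, $\iint a(x)\wedge s_k(y)\le\|M\|_F\|\Theta_k\|_F\le1$.

These bounds are uniform in $P$ and $\Theta$. Taking expectations proves (6).

### B.3 Lower bounds

Choose $\sigma_i\in\{-1,0,1\}$ summing to zero, with at most one $\sigma_i$ equal to zero. For feasible $\Theta$, set $\Delta_{i,k}=\sigma_i\Gamma\Theta_k$. Then

$$\mathcal S(P)\ge\frac{2\Gamma}{3K}\Psi,\qquad\Psi=\Big\|\sum_kP^\top B_k\Theta_kB_k^\top P\Big\|_F .$$

Let $b_k$ and $p$ be the first columns of $B_k$ and $P$. By (T4), each of the bounds in (i)–(iii) holds with probability at least $3/4$.

(i) Fix $P$ and take $\Theta_k=I/\sqrt m$. Comparing the Frobenius norm with the trace gives

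$$\Psi\ge\frac1{\sqrt{rm}}\sum_k\|P^\top B_k\|_F^2\ge\frac{c_0K\sqrt{rm}}{2D}.$$

(ii) If $\alpha=1$, fix $P$ and let $\Theta_k$ project onto $B_k^\top p$. The length of $B_k^\top p$ has the law in (T4) with $\ell=m$. So

$$\Psi\ge\sum_k\|B_k^\top p\|^2\ge\frac{c_0Km}{2D}.$$

(iii) Take $\Theta_k=e_1e_1^\top$, and let $\Pi_L$ project onto $L$. Choose $P$ whose range contains $\Pi_Lb_k$ for all $k\le r\wedge K$. Then

$$\Psi^2\ge\sum_{k\le r\wedge K}\|\Pi_Lb_k\|^4\ge\frac{r\wedge K}2\Big(\frac{c_0n}D\Big)^2 .$$

(iv) It remains to obtain the term in $t$. If $t<4K$, it is covered by (i). Otherwise fix $P$, take $\Theta_k=e_1e_1^\top$, and put $u=\min\{1/2,\,t/(8KD)\}$.

The variable $(p^\top b_k)^2$ is distributed as $g_1^2/\|g\|^2$ for a Gaussian vector $g\in\mathbb R^D$. This ratio is at least $u$ whenever $g_1^2\ge4uD$ and $\sum_{j\ge2}g_j^2\le2D$. The second event is independent of the first and has probability at least $1/2$. Since $\Pr(|g_1|\ge x)\ge\sqrt{2/\pi}\,e^{-x^2-1}$, we get

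$$\Pr\big((p^\top b_k)^2\ge u\big)>e^{-2-4uD}.$$

By independence over $k$,

$$\Pr(\Psi\ge Ku)>e^{-2K-4uKD}\ge e^{-t}.$$

Taking $t=\log(1/\delta)$ and the best of the four examples proves the lower bound in (a).

For (b), use Haar measure in (i)–(iii). In (iv), take $t=h$ and condition Haar measure on $\{\Psi\ge Ku\}$. The conditioned law has divergence $-\log\Pr(\Psi\ge Ku)<h$. ∎

### B.4 Changing cross-covariances

Suppose the deviation of $R_{i,k}$ from its average is any symmetric $X_{i,k}$ with $\|X_{i,k}\|_F\le\Gamma$ whose compression to the orthogonal complement of $B_k$ vanishes. Then

$$X_{i,k}=B_kV_{i,k}^\top+V_{i,k}B_k^\top,\qquad V_{i,k}=(I-\tfrac12B_kB_k^\top)X_{i,k}B_k,$$

and $\|V_{i,k}\|_F\le\Gamma$. With $E_i=\frac1K\sum_kX_{i,k}$, it follows that $\mathcal S(P)\le2\Gamma\|\Pi_LB\|/\sqrt K$. By (3) and (T3), with probability at least $1-e^{-t}$,

$$\mathcal S(P)\le3\Gamma\Big(\sqrt{\frac mD}+\frac{\sqrt n+\sqrt{2t}}{\sqrt{KD}}\Big).$$

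For a fixed projection of bounded rank, this improves (1) in the wider model too.

## C Proof of Proposition 2.2

We square the sum and bound its off-diagonal part by the standard random-partition decoupling argument [16, Section 6.1].

**Lemma.** *Let $O_k$ be finitely many independent Haar orthogonal $D\times D$ matrices. Let $T_k$ be fixed matrices with $D$ rows and $\|T_k\|\le1$. Put $v^2=\sum_k\|T_k\|_F^2/D$.*

*(a) Let $Y=[O_1T_1,O_2T_2,\dots]$, and let $F$ be $Y^\top Y$ with its diagonal blocks set to zero. Then $\|F\|_{L^2}\le16v(1+16v)$.*

*(b) If the $T_k$ are symmetric and traceless, then $S=\sum_kO_kT_kO_k^\top$ satisfies $\|(\|S\|-1)_+\|_{L^2}\le Cv$.*

*Proof.* Let $J$ contain each index independently with probability $1/2$.

(a) Let $Y_J$ be $Y$ with the blocks outside $J$ set to zero. Then $F=4\,\mathbb E_J[Y_J^\top Y_{J^c}]$.

For fixed $J$, the pair $(Y_J,Y_{J^c})$ has the law of $(Y_J,OY_{J^c})$, where $O$ is a further independent Haar matrix. Put $y=\|Y\|_{L^2}$. Applying (4) conditionally on $Y$ gives $\|Y_J^\top Y_{J^c}\|_{L^2}\le4vy$. Thus $\|F\|_{L^2}\le16vy$.

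Since $\|Y\|^2\le1+\|F\|$, we have $y^2\le1+16vy$. Hence $y\le1+16v$, which proves (a).

(b) Let $S_J$ be the sum over $k\in J$. Then

$$S^2=YY^\top+F',\qquad F'=4\,\mathbb E_J[S_JS_{J^c}].$$

Put $z=\|S\|_{L^2}$. The summands of $S$ are independent and have mean zero. So for each fixed $J$, we have $\mathbb E\|S_J\|_F^2\le Dv^2$ and, by Jensen's inequality, $\|S_J\|_{L^2}\le z$.

Moreover, $S_J$ and $S_{J^c}$ are independent, and $\|S_JS_{J^c}\|$ has the law of $\|S_JOS_{J^c}\|$. Inequality (4) gives $\|F'\|_{L^2}\le16vz$. Therefore $z^2\le y^2+16vz$, and $z\le1+32v$.

If $v\ge1$, then $z\le33v$ and we are done. If $v<1$, use

$$(\|S\|-1)_+\le(\|S\|^2-1)_+\le\|F\|+\|F'\|.$$

The right side has $L^2$ norm at most $16v(y+z)\le800v$. ∎

To prove the proposition, realise $B_k$ as the first $m$ columns of $O_k$. Let $T_k$ be the traceless part of the $D\times D$ matrix $(\Delta_{i,k}\oplus0)/\Gamma$. Then

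$$\|T_k\|\le\|T_k\|_F\le1,\qquad v\le\sqrt{K/D},\qquad Z_i=\frac\Gamma KS.$$

Independence gives $\mathbb E\|S\|_F^2\le K$, which is the first claim. Part (b) of the lemma gives the second. ∎

## D Proof of Proposition 2.3

### D.1 Upper bound

The loss is at most $2q$, so assume $\beta>0$. Put $\bar\eta^2=\eta^2+\varepsilon^2$ and write

$$\hat H_i=A\Lambda_iA^\top+\gamma_iI+Z_i+\Xi_i,\qquad\frac1N\sum_i\mathbb E\|\Xi_i\|^2\le4\varepsilon^2 .$$

*The median eigenvalue.* Let $\mu_l(\cdot)$ denote the $l$-th largest eigenvalue, and put $j=\lceil D/2\rceil$. By interlacing,

$$\mu_{j+q}(Z_i)\le\mu_j(Z_i+A\Lambda_iA^\top)\le\mu_{j-q}(Z_i).$$

For every $l$,

$$-\frac{\|Z_i\|_F}{\sqrt{D-l+1}}\le\mu_l(Z_i)\le\frac{\|Z_i\|_F}{\sqrt l}.$$

Both $j-q$ and $D-j-q+1$ are at least $D/4$. Weyl's inequality now gives

$$|\hat\gamma_i-\gamma_i|\le2\|Z_i\|_F/\sqrt D+\|\Xi_i\| .$$

Put $W_i=Z_i+\Xi_i+(\gamma_i-\hat\gamma_i)I$ and $\zeta^2=\frac1N\sum_i(\|W_i\|-\Gamma/K)_+^2$. By rotational invariance, $\mathbb E\|Z_i\Pi\|_F^2=\frac qD\mathbb E\|Z_i\|_F^2$. Proposition 2.2 therefore yields

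$$\mathbb E\zeta^2\le C\bar\eta^2,\qquad\frac1N\sum_i\mathbb E\|W_i\Pi\|_F^2\le Cq\bar\eta^2. \tag{8}$$

*Perturbation.* Let $\Pi^\perp=I-\Pi$. Define the horizontal concatenations

$$X=N^{-1/2}\big[A\Lambda_iA^\top+W_i\big]_{i\le N},\qquad X_0=N^{-1/2}\big[A\Lambda_iA^\top+\Pi^\perp W_i\Pi^\perp\big]_{i\le N}.$$

Then $\|X-X_0\|_F^2\le\frac2N\sum_i\|W_i\Pi\|_F^2$.

Put $T=(XX^\top)^{1/2}$ and $T_0=(X_0X_0^\top)^{1/2}$. The Araki–Yamagami inequality [2], applied after padding with zeros, states that $\|T-T_0\|_F\le\sqrt2\|X-X_0\|_F$.

The matrix $T_0$ commutes with $\Pi$. Its eigenvalues are at least $\lambda$ on the range of $\Pi$ and at most $\Gamma/K+\zeta$ on the complement. Also,

$$\operatorname{tr}\big(\Pi(I-\hat\Pi)\big)=\operatorname{tr}(\Pi^\perp\hat\Pi)=\tfrac12\|\Pi-\hat\Pi\|_F^2.$$

As in the curvature argument of [19], it follows that

$$\frac{\beta-\zeta}2\|\Pi-\hat\Pi\|_F^2\le\operatorname{tr}\big(T_0(\Pi-\hat\Pi)\big)\le\operatorname{tr}\big((T_0-T)(\Pi-\hat\Pi)\big).$$

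The second inequality holds because $\hat\Pi$ projects onto $q$ leading eigenvectors of $T$.

On the event $\zeta\le\beta/2$, Cauchy–Schwarz gives $\|\Pi-\hat\Pi\|_F^2\le32\|X-X_0\|_F^2/\beta^2$. The complementary event has probability at most $4\mathbb E\zeta^2/\beta^2$, and the loss there is at most $2q$. Together with (8), this proves (a).

### D.2 Lower bound

We use a rotationally invariant prior. For such priors, the posterior mean is known to share its eigenvectors with the observation; see [6, 12] on rotationally invariant estimators. We verify this below and turn it into a risk bound by means of a commutator.

*The prior.* If $\lambda<\Gamma/K$, raising $\lambda$ to $\Gamma/K$ shrinks $\mathcal M$ and leaves the claim unchanged. So assume $\lambda=\beta+\Gamma/K$.

Draw $A$ from Haar measure, independently of the $B_k$. Choose signs $\sigma_i=\pm1$ summing to zero, and set

$$\Lambda_i=\sigma_i\lambda I_q,\qquad\Delta_{i,k}=\sigma_i\Gamma e_1e_1^\top.$$

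Give every system the average covariance $(\lambda+\Gamma)I$, so that all covariances are positive definite. Observing the $\Sigma_i$ is then equivalent to observing

$$H=\lambda\Pi+\frac\Gamma K\sum_kb_kb_k^\top .$$

The worst-case risk of any estimator is at least $\mathbb E\|\Pi-M(H)\|_F^2$, where $M(H)=\mathbb E[\Pi\mid H]$.

*The commutator.* The law of $(H,\Pi)$ is invariant under simultaneous orthogonal conjugation. Take a bounded Borel version of $M$ and replace it by the Haar average $X\mapsto\int O^\top M(OXO^\top)O\,dO$. This is again a version, and it satisfies $M(OXO^\top)=OM(X)O^\top$ for all $O$ and $X$. Taking $O$ to be the reflection in an eigenspace of $H$ shows that $M(H)$ commutes with $H$.

Since $H\succeq\lambda\Pi$, the matrix $\Pi$ is supported on the range of $H$. Hence so is $M(H)$, almost surely.

Let $\omega$ be the difference between the largest and smallest nonzero eigenvalues of $H$. Write $[X,Y]=XY-YX$. Computing in an eigenbasis of $H$ gives

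$$\|[H,\Pi]\|_F=\|[H,\Pi-M(H)]\|_F\le\omega\|\Pi-M(H)\|_F .$$

By Cauchy–Schwarz,

$$\mathbb E\|\Pi-M(H)\|_F^2\ge\frac{\big(\mathbb E\|[H,\Pi]\|_F\big)^2}{\mathbb E\omega^2}. \tag{9}$$

*The numerator.* Given $A$, the matrices $X_k=[b_kb_k^\top,\Pi]$ are independent. They are symmetrically distributed, because $b_k\mapsto(I-2\Pi)b_k$ reverses the sign of $X_k$. By (T4),

$$\mathbb E\|X_k\|_F=\sqrt2\,\mathbb E\big(\|\Pi b_k\|\,\|\Pi^\perp b_k\|\big)\ge c\sqrt{q/D}.$$

Khintchine's inequality in Hilbert space gives

$$\mathbb E\Big\|\sum_kX_k\Big\|_F\ge c\,\mathbb E\Big(\sum_k\|X_k\|_F^2\Big)^{1/2}\ge\frac c{\sqrt K}\sum_k\mathbb E\|X_k\|_F .$$

Since $[H,\Pi]=\frac\Gamma K\sum_kX_k$, we conclude that $\mathbb E\|[H,\Pi]\|_F\ge c\sqrt q\,\eta$.

*The denominator.* Suppose first that $K\le D$. With $Y=[A,b_1,\dots,b_K]$, we have

$$H=\beta\Pi+\frac\Gamma KYY^\top.$$

The matrices $H$ and $Y$ have the same range. On this range, the eigenvalues of $YY^\top$ lie within $\|Y^\top Y-I\|$ of $1$. Thus

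$$\omega\le\beta+\frac{2\Gamma}K\|Y^\top Y-I\|.$$

Part (a) of the lemma applies with $v^2=(K+q)/D\le5/4$. It gives

$$\|\omega\|_{L^2}\le\beta+C\eta\sqrt{1+q/K}. \tag{10}$$

If $K>D$, then $\Gamma/K\le\eta$ and $\omega\le\lambda+2\|Z_1\|$. In this case (10) follows from Proposition 2.2.

Substituting both estimates into (9), the risk is at least

$$\frac{c\,q\eta^2}{\beta^2+\eta^2(1+q/K)}\ge\frac c4\min\Big\{\frac{q\eta^2}{\beta^2},\ q\wedge K\Big\}. \qquad∎$$
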